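# Policy Regret of the Mean-Regularizer in Online Demand Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lesage-Landry and Taylor protect flexible loads by charging, in every round, the squared norm of the running mean of their adjustments. We ask whether an online algorithm that pays this charge can match the best constant dispatch. If the horizon $T$ is known, it can. The minimax policy regret is $\frac{G^2}{8\rho}\ln\ln T+O(1)$, where $G$ bounds the gradients and $\rho$ is the weight of the charge, and a closed-form update is minimax up to an additive $o(1)$. If the horizon is unknown, every algorithm has linear policy regret. The regret stays linear when the comparator's charge is multiplied by any factor below $27/16$, and drops to $\Theta(\ln\ln T)$ at exactly $27/16$. We also find this threshold for every level of strong convexity.**

## I. Introduction

An aggregator that tracks a setpoint with flexible loads should not push any load in one direction for long. To this end, Lesage-Landry and Taylor [1] introduced the loss

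$$F_t=(s_t-c_t^{\mathrm T}\mu_t)^2+\lambda\|\mu_t\|_1+\rho\|\langle\mu\rangle_t\|_2^2. \tag{1}$$

Here $s_t$ is the setpoint, $c_t$ is the loads' response, $\mu_t\in[-1,1]^N$ is the adjustment, and $\langle\mu\rangle_t$ is the mean of $\mu_1,\dots,\mu_t$. The last term is the *mean-regularizer*.

The regret bounds in [1], [2] treat $F_t$ as a function of the current decision alone. The comparator therefore inherits the algorithm's past decisions and pays for the algorithm's drift. We ask what can be guaranteed when each side pays for its own drift.

The running mean has a memory as long as the game, and it cannot be reset. One might therefore expect no guarantee to be possible. In fact, the answer depends on whether the aggregator knows when the demand response event ends. Table I gives the answer when the comparator's mean-regularizer is multiplied by $\kappa\ge1$.

**Table I. Minimax policy regret for convex losses**

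| | $\kappa=1$ | $1<\kappa<27/16$ | $\kappa\ge27/16$ |
|---|---|---|---|
| Known horizon | $\frac{G^2}{8\rho}\ln\ln T+O(1)$ | $O(1)$ | $O(1)$ |
| Unknown horizon | $\Theta(T)$ | $\Theta(T)$ | $\Theta(\ln\ln T)$ |

### A. Related work

We use policy regret in the sense of Arora et al. [3]. For convex losses, it has been bounded under finite memory [4] and finite effective memory [5]. These bounds are not sublinear when the memory spans the horizon.

Online control gives sublinear regret against constant inputs for strongly stable systems [6], and polylogarithmic regret for known quadratic costs [7]. Both results rely on geometric forgetting, which the running mean lacks.

If $\|\mu_t\|^2$ is charged in place of $\|\langle\mu\rangle_t\|^2$, the comparator's cost is unchanged and the minimax regret is of order $\ln T$ [8], [9]. With a known horizon, the memory thus *lowers* the regret.

In memoryless problems, an unknown horizon typically costs a constant factor [10], [11]. Balseiro et al. [12] showed that it rules out vanishing regret in resource allocation with hard budgets. Our problem has no budget, and the cost of an unknown horizon takes the form of a sharp finite threshold.

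### B. Contributions

The nearest work on averaged decisions is by Hebbar and Langbort [13]. They place adversarial linear costs on the mean of the last $H$ decisions and prove regret bounds of $O(\sqrt{TH})$ and $\Omega(H)$. Full memory is therefore hopeless in their model. In (1), the adversary acts on the current decision and the cost of the mean is known. We are aware of no earlier sublinear policy regret bound for this loss. Our results are as follows.

- We show that sublinear regret in the sense of [1] forces linear policy regret (Section III).
- For a known horizon, we give an algorithm that is minimax up to $o(1)$ (Section IV).
- For an unknown horizon, we find the exact threshold on $\kappa$ and the order of the regret below, at, and above it (Section V).

## II. Background

Let $\mathcal K=[-1,1]^N$ and let $\operatorname{proj}$ be the projection onto $\mathcal K$. Unmarked norms are Euclidean. We write

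$$m_t=\langle\mu\rangle_t=\frac1t\sum_{j\le t}\mu_j,\qquad L_t=\ln\ln(t+15)\ge1 .$$

Asymptotic notation refers to $T\to\infty$ with all problem parameters fixed.

### A. Hardy's inequality

Every sequence satisfies $\sum_{t\le T}\|m_t\|^2\le4\sum_{t\le T}\|\mu_t\|^2$ [14, Theorem 326]. We also need the main step in Elliott's classical proof of this fact. Since $\mu_t=tm_t-(t-1)m_{t-1}$, we have $2\mu_t^{\mathrm T}m_t\ge(t+1)\|m_t\|^2-(t-1)\|m_{t-1}\|^2$. Summing gives

$$2\sum_{t\le T}\mu_t^{\mathrm T}m_t\ \ge\ \sum_{t\le T}\|m_t\|^2+T\|m_T\|^2. \tag{2}$$

### B. Comparator-adaptive learning

The next lemma is a weak form of a bound of McMahan and Orabona [15], transferred to $\mathcal K$.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. For each $\Gamma>0$, a deterministic algorithm chooses $\mu_t\in\mathcal K$ from $d_1,\dots,d_{t-1}$ so that, whenever all $\|d_t\|\le\Gamma$,*

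$$\sum_{t\le T}d_t^{\mathrm T}(\mu_t-u)\le C_0\Gamma\Big(L_T+L_T^{1/4}\big(\sqrt T\|u\|\big)^{3/2}\Big)$$

*for all $T$ and all $u\in\mathcal K$.*

For completeness, Appendix A gives a proof.

## III. Policy regret formulation

### A. Losses and regret

Fix $G,\rho>0$ and $\sigma\ge0$, all known to the algorithm. In round $t$, the algorithm chooses $\mu_t\in\mathcal K$ and pays

$$f_t(\mu_t)+\sigma\|\mu_t\|^2+\rho\|m_t\|^2 .$$

The function $f_t$ is convex on $\mathcal K$. After choosing, the algorithm observes a subgradient $g_t$ of $f_t$ at $\mu_t$, with $\|g_t\|\le G$.

With bounded $s_t$ and $c_t$, the loss (1) is an instance with $\sigma=0$. A single load with fixed response $c$ and $\lambda=0$ is also an instance with $\sigma=c^2$ and $f_t(\mu)=s_t^2-2cs_t\mu$.

Let $\Psi(\mu_1,\dots,\mu_T)=\sum_{t\le T}(\sigma\|\mu_t\|^2+\rho\|m_t\|^2)$. For $\kappa\ge1$, define

$$P_T^\kappa(u)=\sum_{t\le T}\big(f_t(\mu_t)-f_t(u)\big)+\Psi(\mu_1,\dots,\mu_T)-(\sigma+\kappa\rho)T\|u\|^2,$$

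and let $P_T^\kappa=\max_{u\in\mathcal K}P_T^\kappa(u)$. The usual policy regret is $P_T^1$. The minimax values for known and unknown horizons are

$$V_T^\kappa=\inf\ \sup_{(f_t)}\ \mathbb E\,P_T^\kappa,\qquad U_T^\kappa=\inf\ \sup_{(f_t)}\ \max_{t\le T}\ \mathbb E\,P_t^\kappa,$$

where the infima are over randomized algorithms. In $U_T^\kappa$, the algorithm may know the upper bound $T$ on the horizon.

**Remark 1.** All our lower bounds use $f_t(\mu)=-y_t\mu(1)$ with $|y_t|\le G$. The other coordinates only add cost, so we may take $N=1$. For $\sigma=c^2>0$, these are the single-load tracking losses with $s_t=y_t/(2c)$, up to additive constants. We may also assume that the algorithm is deterministic. Indeed, $P_t^\kappa$ is convex in the decisions, so replacing them by their expectations cannot increase $\mathbb E P_t^\kappa$.

### B. Comparison with the usual regret

Let $R_T$ be the regret of [1], in which the comparator $u$ is charged $\rho\|((t-1)m_{t-1}+u)/t\|^2$ in round $t$.

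**Proposition 1.** *In (1), let $N=1$, $s_t=c_t=1$ and $\lambda=0$. If $R_T\le o(T)$, then $P_T^1\ge\frac{\rho^2}{1+\rho}T-o(T)$.*

*Proof.* Changing $\mu_t$ to $1$ changes $m_t^2$ by at most $4/t$. Comparing with $u=1$ gives

$$\sum_{t\le T}(1-\mu_t)^2\le R_T+4\rho(1+\ln T)\le o(T).$$

By Hardy's inequality, $\sum_t(1-m_t)^2=o(T)$, so the algorithm pays at least $\rho T-o(T)$. The constant dispatch $u=1/(1+\rho)$ pays $\rho T/(1+\rho)$. □

A different algorithm is therefore needed.

## IV. Known horizon

For $1\le t\le T$, define

$$q_t=\sigma(T-t)+\rho\sum_{j=t+1}^T\Big(1-\frac tj\Big)^2,\qquad b_t=\rho\sum_{j=t+1}^T\frac{j-t}{j^2},\qquad W_t=(\sigma+\kappa\rho)T-q_t .$$

Expanding the squares gives

$$W_t=(\kappa-1)\rho T+(\sigma+\rho)t+\rho t\sum_{j=t+1}^T\frac1j+tb_t. \tag{3}$$

In particular, $W_t>b_t$ and $W_t\ge\rho t$. Fig. 1 states the algorithm. After $O(T)$ preprocessing, it needs $O(N)$ operations per round.

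> **Parameters:** $T$, $\rho$, $\sigma$, $\kappa$.
>
> **for** $t=1,\dots,T$: deploy the adjustment below, then observe $g_t$.
> $$\mu_t=\operatorname{proj}(\hat\mu_t),\qquad \hat\mu_t=\frac{2b_t\sum_{j<t}\mu_j-\sum_{j<t}g_j}{2(W_t-b_t)}.$$

Fig. 1. Dispatch with a known horizon

**Theorem 1** (Regret bound for a known horizon)**.** *The algorithm in Fig. 1 satisfies*

$$P_T^\kappa\le\frac{G^2}4\sum_{t\le T}\frac1{W_t}. \tag{4}$$

*For $\kappa>1$, the right-hand side is at most $\frac{G^2}{4\rho(\kappa-1)}$. For $\kappa=1$, it equals $\frac{G^2}{8\rho}\ln\ln T+O(1)$.*

*Proof.* We telescope over trajectories that follow the algorithm up to round $t$ and the comparator afterward, as in performance-difference arguments (cf. [7]). Let

$$H_t(u)=\sum_{j\le t}g_j^{\mathrm T}u+(\sigma+\kappa\rho)T\|u\|^2-\Psi(\mu_1,\dots,\mu_t,u,\dots,u).$$

Then $H_0\ge0$, and convexity gives $P_T^\kappa(u)\le\sum_tg_t^{\mathrm T}\mu_t-H_T(u)$.

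Set $\tilde H_t(u)=H_t(u)-g_t^{\mathrm T}u$. Up to a term independent of $u$,

$$\tilde H_t(u)=W_t\|u\|^2+\Big(\sum_{j<t}g_j-2b_t\sum_{j\le t}\mu_j\Big)^{\mathrm T}u .$$

Its gradient at $\mu_t$ is $2(W_t-b_t)(\mu_t-\hat\mu_t)$. The projection satisfies $(\mu_t-\hat\mu_t)^{\mathrm T}(u-\mu_t)\ge0$ for $u\in\mathcal K$. Also, $\tilde H_t(\mu_t)=H_{t-1}(\mu_t)$ by definition. Hence, for all $u\in\mathcal K$,

$$H_t(u)\ge H_{t-1}(\mu_t)+W_t\|u-\mu_t\|^2+g_t^{\mathrm T}u\ \ge\ \min_{\mathcal K}H_{t-1}+g_t^{\mathrm T}\mu_t-\frac{\|g_t\|^2}{4W_t}.$$

Minimizing over $u$ and summing over $t$ proves (4). The claim for $\kappa>1$ follows from (3).

Now let $\kappa=1$ and $\ell_t=1+\ln(T/t)$. By (3), $W_t/t=2\rho\ell_t+O(1)$ uniformly in $t$. Together with $W_t/t\ge\rho$, this gives

$$\frac1{W_t}=\frac1{2\rho t\ell_t}+O\Big(\frac1{t\ell_t^2}\Big). \tag{5}$$

Comparison with integrals gives $\sum_t1/(t\ell_t)=\ln\ln T+O(1)$ and $\sum_t1/(t\ell_t^2)=O(1)$. □

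For $\kappa=1$, not even the constant term of (4) can be improved.

**Theorem 2** (Minimax regret for a known horizon)**.** *For $\kappa=1$,*

$$V_T^1=\frac{G^2}4\sum_{t\le T}\frac1{W_t}-o(1).$$

Appendix B contains the proof.

## V. Unknown horizon

Late adjustments enter few running means, so they are cheap. Using this discount requires knowing which rounds are late. We now determine the cost of not knowing.

### A. The threshold

Let $\gamma=\sigma/\rho$. Let $z\in(1,3/2]$ and $\kappa^*$ be defined by

$$\gamma(z-1)=z^2(3-2z),\qquad \kappa^*=z^2(z^2-3z+3). \tag{6}$$

The root $z$ exists and is unique because $z^2(3-2z)$ decreases from $1$ to $0$ on $[1,3/2]$. The expression for $\kappa^*$ increases from $1$ to $27/16$ on this interval.

For $\sigma=0$ we get $z=3/2$ and $\kappa^*=27/16$. Curvature lowers the threshold, for example to $112/81$ at $\gamma=16/9$, but never to $1$.

**Theorem 3** (Minimax regret for an unknown horizon)**.**

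*(i) If $1\le\kappa<\kappa^*$, then $U_T^\kappa=\Theta(T)$. The lower bound holds even if the entire loss sequence is announced in advance.*

*(ii) If $\kappa\ge\kappa^*$, then $U_T^\kappa=\Theta(\ln\ln T)$. The upper bound is attained by the algorithm in Fig. 2, which does not use $T$.*

For the rest of this section and in Appendices C and D, we divide all losses by $\rho$. Thus $\rho=1$, $\sigma=\gamma$, and $G$ denotes the rescaled bound. We set

$$\alpha=1-\frac1z\in\Big(0,\frac13\Big],\qquad w=\gamma+\frac{z^2}{z-1}.$$

Substituting (6) gives

$$w=\frac{2z^2(2-z)}{z-1},\qquad \gamma+\kappa^*=z(2-z)(\gamma+z^2)=\frac{z^3(2-z)^2}{z-1}. \tag{7}$$

### B. Removing the memory

**Lemma 2.** *For any decisions, any $T$ and any $u\in\mathcal K$,*

$$P_T^{\kappa^*}(u)\le\sum_{t\le T}(g_t+w\mu_t)^{\mathrm T}(\mu_t-u)-S,$$

*where $S=\sum_{t\le T}\|z\mu_t-m_t\|^2+T\|m_T-z(2-z)u\|^2$.*

*Proof.* Expand $\sum_t\|z\mu_t-m_t\|^2$, apply (2), and divide by $z-1$. This gives

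$$\Psi(\mu_1,\dots,\mu_T)\le w\sum_t\|\mu_t\|^2-\frac{zT}{z-1}\|m_T\|^2-\frac1{z-1}\sum_t\|z\mu_t-m_t\|^2 .$$

Next, $w\sum_t\|\mu_t\|^2=w\sum_t\mu_t^{\mathrm T}(\mu_t-u)+wTm_T^{\mathrm T}u$. By (7),

$$w\,m_T^{\mathrm T}u-\frac z{z-1}\|m_T\|^2=(\gamma+\kappa^*)\|u\|^2-\frac z{z-1}\|m_T-z(2-z)u\|^2 .$$

Combine these relations with $f_t(\mu_t)-f_t(u)\le g_t^{\mathrm T}(\mu_t-u)$ and $1/(z-1)\ge1$. □

**Remark 2.** Since $S\ge0$, online gradient descent on $g_t+w\mu_t$ with steps of order $t^{-1/2}$ already gives $P_T^{\kappa^*}=O(\sqrt T)$. For (1), in its original units, this means replacing the gradient of the mean-regularizer by $\frac92\rho\mu_t$. Hardy's inequality alone would give only $\kappa=4$.

### C. Algorithm

To reach $\ln\ln T$, we use the remainder $S$. When $S$ is small, the decisions are close to $(2-z)(T/t)^\alpha u$. We add a vanishing penalty that charges this profile more than it charges the constant $u$. The difference absorbs the second term of Lemma 1. The penalty is

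$$\pi_t(\mu)=p_t\|\mu\|^{3/2},\qquad p_t=\min\{1,B(L_t/t)^{1/4}\},$$

where the constant $B$ is fixed in Appendix C.

> **Initialization:** Start the learner of Lemma 1 with $\Gamma=G+w\sqrt N+\frac32N^{1/4}$.
>
> **for** $t=1,2,\dots$: deploy the learner's decision $\mu_t$, observe $g_t$, and give the learner
> $$d_t=g_t+w\mu_t+\nabla\pi_t(\mu_t).$$

Fig. 2. Dispatch with an unknown horizon

Appendix C proves the upper bounds of Theorem 3, and Appendix D proves the lower bounds.

## VI. Conclusion

We have determined the policy regret of the mean-regularizer against constant dispatches. An aggregator that knows when the event ends loses only $\frac{G^2}{8\rho}\ln\ln T+O(1)$. One that does not must concede a factor $\kappa^*$ on the comparator's comfort cost, equal to $27/16$ for general convex losses. Once it does, it recovers the $\ln\ln T$ rate. We have not optimized the constant in Theorem 3(ii), and we have not treated the bandit feedback of [1].

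## Appendix

### A. Proof of Lemma 1

We combine the reductions of Cutkosky and Orabona [16] with a mixture over learning rates, as in [17].

The learner plays $\mu_t=\operatorname{proj}(\beta_tv_t)$, with $\beta_t$ and $v_t$ defined below. Let $n_t$ be the unit vector along $\beta_tv_t-\mu_t$, or $0$ if these points coincide. Let $\tilde d_t=(d_t+\|d_t\|n_t)/(2\Gamma)$, so that $\|\tilde d_t\|\le1$. For $u\in\mathcal K$ we have $n_t^{\mathrm T}(\beta_tv_t-u)\ge\|\beta_tv_t-\mu_t\|$. Therefore

$$d_t^{\mathrm T}(\mu_t-u)\le2\Gamma\,\tilde d_t^{\mathrm T}(\beta_tv_t-u).$$

Generate $v_t$ by online gradient descent on the unit ball, with gradients $\tilde d_t$ and steps $2/\sqrt t$. Its regret is at most $3\sqrt T$ [18, Theorem 3.1]. Put $r_t=-\tilde d_t^{\mathrm T}v_t\in[-1,1]$ and

$$\beta_t=\sum_{k\ge1}\frac{2^{-k}}{k(k+1)}\prod_{j<t}(1+2^{-k}r_j),\qquad Z_t=\sum_{k\ge1}\frac1{k(k+1)}\prod_{j\le t}(1+2^{-k}r_j).$$

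Then $Z_0=1$ and $Z_t-Z_{t-1}=\beta_tr_t$. With $R=\sum_{t\le T}r_t$ and $x=\sqrt T\|u\|$,

$$\sum_{t\le T}\tilde d_t^{\mathrm T}(\beta_tv_t-u)\le1+3x+\|u\|R-Z_T .$$

Since $Z_T\ge0$, this settles $u=0$.

For $u\ne0$, write $L=L_T$ and choose $k\ge1$ so that $\eta=2^{-k}$ lies in $(\frac14\sqrt{L/T},\frac12\sqrt{L/T}]$. Then $\ln(k(k+1))=O(L)$ and $A:=\|u\|/\eta\le4x/\sqrt L$. We use $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, followed by $e^y\ge A(y-\ln A)$:

$$Z_T\ge\frac{e^{\eta R-\eta^2T}}{k(k+1)}\ge\|u\|R-\|u\|\eta T-A\ln(k(k+1))-A\ln A .$$

Since $A\ln A\le A^{3/2}$, the sum is $O(1+x\sqrt L+x^{3/2})$ with an absolute constant. Finally, $x\sqrt L\le L+L^{1/4}x^{3/2}$, as one sees by separating the cases $x\le\sqrt L$ and $x>\sqrt L$. □

### B. Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, apply Remark 1 and write $\Psi=\mu^{\mathrm T}Q\mu$, where $\mu=(\mu_1,\dots,\mu_T)$ and $Q\succeq0$. Let $e_k\in\mathbb R^T$ be the indicator vector of $\{k+1,\dots,T\}$. Then

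$$e_k^{\mathrm T}Qe_k=q_k,\qquad 0\le(Qe_k)_t\le\sigma+\rho\sum_{j=t}^T\frac1j=O(\ln T).$$

*The adversary.* Let $n=\lceil\ln^6T\rceil$ and $\hat G=G(1-1/\ln T)$. Set $\xi_k=0$ for $k\le n$. For $n<k\le T$, let the $\xi_k$ be independent and uniform on $\{\pm\hat G\}$. Define

$$y_t=\xi_t+\sum_{k<t}\frac{\xi_k}{W_k}(Qe_k)_t,\qquad v=\sum_k\frac{\xi_k}{2W_k}e_k,\qquad u=\sum_k\frac{\xi_k}{2W_k}.$$

The adversary uses $y_t$ clipped to $[-G,G]$. We first bound the unclipped quantity

$$D=\mu^{\mathrm T}Q\mu-y^{\mathrm T}\mu+u\sum_ty_t-(\sigma+\rho)Tu^2 .$$

*The algorithm's cost.* The decision $\mu_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. Given these variables, $y_t$ and $2(Qv)_t$ have the same conditional mean. Hence

$$\mathbb E[\mu^{\mathrm T}Q\mu-y^{\mathrm T}\mu]=\mathbb E[\mu^{\mathrm T}Q\mu-2v^{\mathrm T}Q\mu]\ge-\mathbb E[v^{\mathrm T}Qv]=-\sum_{k>n}\frac{\hat G^2q_k}{4W_k^2}.$$

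*The comparator's cost.* Since $W_k+q_k=(\sigma+\rho)T$, we have $\sum_ty_t=\sum_k\xi_k(1+q_k/W_k)=2(\sigma+\rho)Tu$. The last two terms of $D$ thus sum to $(\sigma+\rho)Tu^2$. It follows that

$$\mathbb E D\ge\sum_{k>n}\frac{\hat G^2\big((\sigma+\rho)T-q_k\big)}{4W_k^2}=\frac{\hat G^2}4\sum_{k>n}\frac1{W_k}. \tag{8}$$

*Clipping.* Because $W_k\ge\rho k$, we have $\sum_{k>n}W_k^{-2}\le1/(\rho^2n)$. Each $y_t-\xi_t$, and also $u$, is therefore a sum of independent signs whose squared coefficients total $O(\ln^{-4}T)$. By Hoeffding's inequality, the event

$$|u|\le1\quad\text{and}\quad|y_t-\xi_t|\le G/\ln T\ \text{ for all }t$$

fails with probability at most $2(T+1)e^{-\Omega(\ln^2T)}$. On this event nothing is clipped and $u$ is feasible, so $P_T^1\ge D$. Both $|P_T^1|$ and $|D|$ are always bounded by a polynomial in $T$. Thus $\mathbb EP_T^1\ge\mathbb ED-o(1)$.

By (5), $\sum_{k\le n}1/W_k=O(\ln n/\ln T)=o(1)$. Replacing $\hat G$ by $G$ changes (8) by $O(\ln\ln T/\ln T)=o(1)$. Some realization of the $\xi_k$ therefore attains the claimed bound. □

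### C. Proof of the upper bounds in Theorem 3

Playing $0$ gives $O(T)$ in (i). For (ii), it suffices to take $\kappa=\kappa^*$ and $T$ larger than a constant.

Fix $u\in\mathcal K$. Write $L=L_T$, $x=\sqrt T\|u\|$ and $X=L^{1/4}x^{3/2}$. Since $p_t\le1$, we have $\|d_t\|\le\Gamma$, and $C_1=C_0\Gamma$ does not depend on $B$. Also, $\sum_{t\le T}\pi_t(u)\le\frac43BX$. Lemmas 1 and 2 and the convexity of $\pi_t$ give

$$P_T^{\kappa^*}(u)\le C_1(L+X)+\tfrac43BX-\sum_{t\le T}\pi_t(\mu_t)-S. \tag{9}$$

*Step 1: distance to the profile.* Let $\mu_t^*=(2-z)\omega_tu$, where $\omega_t=\prod_{j=t}^{T-1}(1+\alpha/j)$. Since $(1+1/j)^\alpha\le1+\alpha/j\le1+1/j$,

$$(T/t)^\alpha\le\omega_t\le T/t .$$

Put $a_t=z\mu_t-m_t$ and $\delta_t=m_t-z\mu_t^*$, so that $S=\sum_t\|a_t\|^2+T\|\delta_T\|^2$. From $(t-1)m_{t-1}=tm_t-\mu_t$ we obtain, for $t\ge2$,

$$(t-1)\delta_{t-1}=(t-1+\alpha)\delta_t-a_t/z .$$

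Iterating backward and applying the Cauchy–Schwarz inequality gives

$$t\|\delta_t\|\le T\|\delta_T\|+\sum_{j>t}\|a_j\|\le\sqrt{2TS}.$$

Since $\mu_t-\mu_t^*=(a_t+\delta_t)/z$, for every $\epsilon\in(0,1)$,

$$\sum_{\epsilon T<t\le T}\|\mu_t-\mu_t^*\|\le\frac3\epsilon\sqrt{TS}. \tag{10}$$

*Step 2: the penalty of the profile.* Because $1-2\alpha=(2-z)/z$,

$$(2-z)^{3/2}\int_0^1s^{-1/4-3\alpha/2}\,ds=\frac43\,z\sqrt{2-z}>\frac43 .$$

The inequality holds since $z^2(2-z)-1=(z-1)(1+z-z^2)>0$ on $(1,3/2]$. Choose $\epsilon,\zeta>0$, depending only on $z$, so that the left-hand side is at least $\frac43+2\zeta$ when the integral is restricted to $[\epsilon,1]$. Fix

$$B=(C_1+1)/\zeta .$$

For large $T$ and $\epsilon T<t\le T$, we have $p_t=B(L_t/t)^{1/4}$, and $L_t/L\to1$ uniformly. By $\omega_t\ge(T/t)^\alpha$ and convergence of Riemann sums,

$$\sum_{\epsilon T<t\le T}\pi_t(\mu_t^*)\ge\big(\tfrac43+\zeta\big)BX$$

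for all large $T$. Both sides are proportional to $\|u\|^{3/2}$, so the required size of $T$ does not depend on $u$.

*Step 3: combining the bounds.* For $\epsilon T<t\le T$,

$$\|\nabla\pi_t(\mu_t^*)\|\le\tfrac32B\Big(\frac L{\epsilon T}\Big)^{1/4}\Big(\frac{\|u\|}\epsilon\Big)^{1/2}.$$

By convexity, $\pi_t\ge0$ and (10), there is a constant $C_2$ such that

$$\sum_{t\le T}\pi_t(\mu_t)\ge\big(\tfrac43+\zeta\big)BX-2C_2L^{1/4}\sqrt{xS}\ge\big(\tfrac43+\zeta\big)BX-S-C_2^2\sqrt L\,x .$$

Substitute this into (9) and set $y=x/\sqrt L$. Then

$$P_T^{\kappa^*}(u)\le L\big(C_1+C_2^2y-y^{3/2}\big).$$

The factor in parentheses is bounded above on $y\ge0$, so $P_T^{\kappa^*}\le O(L_T)$. □

### D. Proof of the lower bounds in Theorem 3

Apply Remark 1. Let $a=\min\{G,1\}$, and consider sequences with $|y_t|\le a$. With $Y_t=\sum_{j\le t}y_j$, the comparator $u=Y_t/(2(\gamma+\kappa)t)$ is feasible. Hence

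$$P_t^\kappa\ge\sum_{j\le t}\big(\gamma\mu_j^2+m_j^2-y_j\mu_j\big)+\frac{Y_t^2}{4(\gamma+\kappa)t}. \tag{11}$$

**Part (i).** For an integer $n\ge1$, let $y_t=a\min\{1,(t/n)^{-\alpha}\}$. We show that no decision sequence has small regret at all the horizons in a long window. Define

$$A_t=\sum_{j\le t}y_j^2,\qquad r_t=\Big(\frac1{A_t}\sum_{j\le t}m_j^2\Big)^{1/2},\qquad\phi_t=\frac{ty_t^2}{A_t}\in(0,1].$$

*Step 1: a bound at each horizon.* We have $0\le j(y_j-y_{j+1})\le\alpha y_j$. Summation by parts and the Cauchy–Schwarz inequality give

$$\sum_{j\le t}y_j\mu_j=ty_tm_t+\sum_{j<t}j(y_j-y_{j+1})m_j\le A_t\Big(\phi_t\frac{m_t}{y_t}+\alpha r_t\Big).$$

Let $\nu=1/(2(\gamma+z^2))$ and $\theta=1-2\gamma\nu=2\nu z^2\in(0,1]$. Insert $\gamma\mu_j^2\ge2\gamma\nu y_j\mu_j-\gamma\nu^2y_j^2$ into (11) and complete the square in $r_t$. This yields

$$\frac{P_t^\kappa}{A_t}\ge\Delta_t+(r_t-h_t)^2-\theta\phi_t\Big(\frac{m_t}{y_t}-r_t\Big), \tag{12}$$

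where

$$h_t=\frac{\theta(\phi_t+\alpha)}2\in(0,1],\qquad\Delta_t=\frac{Y_t^2}{4(\gamma+\kappa)tA_t}-h_t^2-\gamma\nu^2 .$$

Uniformly in $t\ge n\ge1$,

$$A_t=a^2n\Big(\frac{(t/n)^{1-2\alpha}}{1-2\alpha}+O(1)\Big),\qquad Y_t=an\Big(\frac{(t/n)^{1-\alpha}}{1-\alpha}+O(1)\Big).$$

As $t/n\to\infty$, it follows that $\phi_t\to1-2\alpha$, $h_t\to\nu z$ and $Y_t^2/(tA_t)\to z(2-z)$. By (7),

$$\Delta_t\to\frac{z(2-z)}4\Big(\frac1{\gamma+\kappa}-\frac1{\gamma+\kappa^*}\Big)=:3\eta ,$$

and $0<\eta<1$. Choose an integer $M\ge1$, independent of $n$, so that $\Delta_t\ge2\eta$ for all $t\ge Mn$.

*Step 2: small regret forces $r_t$ to grow.* Suppose that $t>Mn$ and $P_t^\kappa\le\eta A_t$. We have $\theta\phi_t\le1$ and $1+r_t^2\le3+2(r_t-h_t)^2$. Thus (12) gives

$$\frac{m_t}{y_t}-r_t\ge\eta+(r_t-h_t)^2\ge\frac\eta3(1+r_t^2).$$

Since $r_t\ge0$,

$$A_{t-1}(r_t^2-r_{t-1}^2)=m_t^2-y_t^2r_t^2\ge\frac{\eta^2}9y_t^2(1+r_t^2)^2 .$$

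In particular, $r_t\ge r_{t-1}$, and

$$\frac1{1+r_{t-1}^2}-\frac1{1+r_t^2}\ge\frac{\eta^2}9\cdot\frac{y_t^2}{A_{t-1}}\ge\frac{\eta^2}9\ln\frac{A_t}{A_{t-1}}. \tag{13}$$

*Step 3: the growth cannot last.* Choose an integer $\Lambda>M$ with $\Lambda^{1-2\alpha}/M>e^{9/\eta^2}$. If (13) held for every $t\in(Mn,\Lambda n]$, summing would give $A_{\Lambda n}/A_{Mn}\le e^{9/\eta^2}$. This contradicts $A_{\Lambda n}\ge a^2n\Lambda^{1-2\alpha}$ and $A_{Mn}\le a^2Mn$.

Some $t$ in this window therefore has $P_t^\kappa>\eta A_t\ge\eta a^2n$. Taking $n=\lfloor T/\Lambda\rfloor$ proves (i). The argument applies to arbitrary decision sequences, so knowing the losses in advance does not help.

**Part (ii).** We use a finite-time form of the usual iterated-logarithm argument. Let the $y_t$ be independent and uniform on $\{\pm a\}$. For every stopping time $1\le\tau\le T$, we have $\mathbb E\sum_{j\le\tau}y_j\mu_j=0$. The algorithm is deterministic, so (11) implies

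$$U_T^\kappa\ge\frac{\mathbb E[Y_\tau^2/\tau]}{4(\gamma+\kappa)} .$$

Let $J=\lfloor\log_4T\rfloor$ and $x=\sqrt{(\ln J)/8}$. Let $\tau$ be the first $t\le T$ with $|Y_t|\ge ax\sqrt t$, or $T$ if there is none. The events

$$|Y_{4^j}-Y_{4^{j-1}}|\ge2ax\,2^j,\qquad J/2\le j\le J,$$

are independent. Each one implies $|Y_t|\ge ax\sqrt t$ at $t=4^j$ or at $t=4^{j-1}$. Each is a deviation of $4x/\sqrt3$ standard deviations. By the Berry–Esseen theorem, its probability is at least $J^{-1/3-o(1)}-O(2^{-J/2})$.

Thus at least one of these events occurs with probability tending to $1$. It follows that $\mathbb E[Y_\tau^2/\tau]\ge(1-o(1))a^2x^2=\Omega(\ln\ln T)$. □

## References

[1] A. Lesage-Landry and J. A. Taylor, "Online convex optimization for demand response," 2017.

[2] A. Lesage-Landry and J. A. Taylor, "Setpoint tracking with partially observed loads," arXiv:1709.04077, 2017.

[3] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: from regret to policy regret," in *ICML*, 2012.

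[4] O. Anava, E. Hazan, and S. Mannor, "Online learning for adversaries with memory: Price of past mistakes," in *NeurIPS*, 2015.

[5] R. Kumar, S. Dean, and R. Kleinberg, "Online convex optimization with unbounded memory," in *NeurIPS*, 2023.

[6] V. Hebbar and C. Langbort, "Revisiting regret benchmarks in online non-stochastic control," arXiv:2504.16581, 2025.

[7] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," in *ICML*, 2020.

[8] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," in *COLT*, 2000.

[9] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *COLT*, 2008.

[10] H. Luo and R. E. Schapire, "Towards minimax online learning with unknown time horizon," in *ICML*, 2014.

[11] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, "Optimal anytime regret with two experts," arXiv:2002.08994, 2020.

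[12] S. R. Balseiro, C. Kroer, and R. Kumar, "Online resource allocation under horizon uncertainty," arXiv:2206.13606, 2022.

[13] V. Hebbar and C. Langbort, "Online decision making with history-average dependent costs (extended)," arXiv:2312.06641, 2023.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[15] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," in *COLT*, 2014.

[16] A. Cutkosky and F. Orabona, "Black-box reductions for parameter-free online learning in Banach spaces," in *COLT*, 2018.

[17] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *COLT*, 2015.

[18] E. Hazan, "Introduction to online convex optimization," *Foundations and Trends in Optimization*, vol. 2, no. 3–4, pp. 157–325, 2016.
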